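# How Many Images of the Same Object Does Domain Shift Robustness Need?

Claude

*Autonomous unpublished manuscript*

**Abstract.** Conditional variance regularization (CoRe) uses several images of one object to guard a classifier against shifts of latent style features. We determine how well any estimator can do this in logistic regression. Shifts have squared size at most $\xi$ relative to each object's style covariance, which has norm at most $\zeta$. We assume bounded, nondegenerate data and small $\zeta$ and $\xi\zeta$. Let $m_k$ objects be seen at least $k$ times. If style acts linearly on the image, the minimax excess worst-case loss is

$$\frac1{m_1}+\frac{\xi\zeta}{1+m_2}+\frac{\xi\zeta^2}{1+m_3}+\frac{\xi^2\zeta^2}{1+m_4}+\frac{\xi^2\zeta^3}{1+m_5}+\cdots,$$

up to a factor $e^{O(k)}$ in the $k$th term. In particular, no bounded group size permits consistent learning. If style acts through an unknown smooth map, the rate is the same series with $m_3=m_4=\dots=0$, and penalizing the conditional variance of the loss attains it. The other three CoRe penalties can leave an excess loss of the same order as no penalty, whatever their weight. Without the boundedness and nondegeneracy assumptions, we construct for every $k$ two models for which $k$ images per object guarantee hardly more than a coin flip, while $k+1$ images give a loss close to zero.

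**Keywords:** Domain shift; Distributional robustness; Grouped observations; Minimax lower bounds; Partial identification

## 1. Introduction

A classifier that relies on brightness, posture or image quality can fail when the distribution of these features changes. Such *style* features are rarely annotated, but they become visible when the same object is photographed more than once. Heinze-Deml and Meinshausen (2021), henceforth HM, turn this observation into an estimator, CoRe, which penalizes variation of the prediction or the loss within each object.

HM prove two guarantees. Their Theorem 1 concerns logistic regression with $q$ style features that act linearly. Under a density and a rank condition, $q$ pairs of images then suffice for asymptotically optimal protection against infinitely strong shifts. Their Theorem 2 concerns shifts of finite size $\xi$. It approximates the worst-case loss by a population CoRe objective with error $O(\max\{\xi,\zeta\})$, where $\zeta$ bounds the style variance.

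This leaves open whether the consistency in the first result extends to finite shifts, and how far a better method could improve on the second. We answer both questions for logistic regression under weak interventions. The answers depend on the sizes of the groups as well as on their number.

The model is described in §2 and the estimators in §3. The results are stated in §4, and the origins of the techniques are discussed in §5. All proofs are in the appendix. Our contributions are listed below. The first three require the boundedness, nondegeneracy and smallness conditions of Assumption 1.

1. **The value of the $k$th image.** For linear style effects, we find the minimax rate for arbitrary group sizes, up to a factor $e^{O(k)}$ in the $k$th term (Theorem 1).
2. **A limit for nonlinear style effects.** If the map from style to image is only known to be smooth, images beyond the second do not improve the rate. One version of CoRe is then rate-optimal (Theorem 2).
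3. **The choice of penalty.** The other three versions can fail to improve on the order of the pooled estimator, even with infinite data (Theorem 3).
4. **A strict hierarchy.** Outside Assumption 1, one more image per object can reduce the attainable worst-case loss from almost $\log 2$ to almost zero (Theorem 4).

### 1.1 Motivating example

The following heuristic explains the rate. Let style be binary, indoors or outdoors, with the two values a distance $\sqrt\zeta$ apart. Each object has its own probability $P$ of being photographed outdoors, so its style variance is $\zeta P(1-P)$. With $k$ images per object, the data reveal only the first $k$ moments of $P$.

The worst-case loss has an expansion in powers of $\sqrt{\xi\zeta}$. Its $j$th term contains $\{P(1-P)\}^j$, multiplied by the conditional mean of a smooth function of the margin. That mean is affine in $P$, with slope of order $\sqrt\zeta$. Hence the moment of order $2j$ first appears with a coefficient of order $(\xi\zeta)^{j/2}$, and the moment of order $2j+1$ with an extra factor $\sqrt\zeta$. The squares of these coefficients are the numerators in the abstract. For a lower bound, we must show that these terms do not cancel at any order and that they move the optimal classifier.

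### 1.2 Related work

Later theory for grouped data has concentrated on the number and quality of pairs. Yang et al. (2023) study the sample efficiency of consistency penalties. Bai et al. (2025) bound the target risk of a projection method and of quadratic penalties trained on noisy pairs, and show that the rate for their projection estimator is tight. The obstructions found here apply to every estimator and remain with infinitely many exact pairs and a known style direction.

Kostin, Gnecco and Yang (2024) are closest in spirit. They derive population minimax limits in linear regression when the training environments identify the robust risk only partially. Their ambiguity comes from shift directions absent in training. Ours comes from the unknown cost of shifting each object.

For a known transport cost, the first-order correction to a Wasserstein worst-case loss is a root mean squared gradient (Gao, Chen and Kleywegt, 2017; Bartl et al., 2021). Blanchet, Murthy and Zhang (2018) analyze the dual problem for known, state-dependent Mahalanobis costs. Lemma 1 adapts these ideas. To our knowledge, no lower bound in terms of group sizes was previously available for the problem of HM.

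## 2. Setting

### 2.1 Core and style features

An *object* is a pair $G=(Y,\mathrm{ID})$ with label $Y\in\{-1,1\}$. It determines the core features and the conditional law of a latent style vector $S\in\mathbb R^q$. The image is
$$X=\psi_G(S)\in\mathbb R^p,$$
where the unknown map $\psi_G$ depends on the object through its core features. The model is *partially linear* if $\psi_G(s)=x_G+Ws$ for a fixed unknown matrix $W$, as in Theorem 1 of HM. We write $\bar S=E(S\mid G)$ and $\Sigma_G=\mathrm{Cov}(S\mid G)$.

### 2.2 Data

We draw $m$ objects independently from a population that may be infinite. For object $i$, we observe the label and $n_i\ge1$ conditionally independent images. The sizes $n_i$ are arbitrary and fixed in advance. The identifier reveals only which images belong together. Let
$$m_k=\#\{i:n_i\ge k\},\qquad\text{so that}\qquad m=m_1\ge m_2\ge\cdots.$$

### 2.3 Domain shift robustness

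Let $\ell(u)=\log(1+e^{-u})$ and $\sigma(u)=-\ell'(u)=1/(1+e^u)$. The loss of $\theta\in\mathbb R^p$ at style $s$ is $h_\theta(s)=\ell(Y\theta^\top\psi_G(s))$. We use the Mahalanobis–Wasserstein ball of HM, in the form in which it appears in the proof of their Theorem 2:

$$L_\xi(\theta)=\sup\big\{E\,h_\theta(S+\Delta):\ E(\Delta^\top\Sigma_G^{-1}\Delta)\le\xi\big\}.$$

The shift $\Delta$ may have any joint law with $(G,S)$. As a supremum of convex functions, $L_\xi$ is convex. The *excess worst-case loss* is
$$\mathcal E(\theta)=L_\xi(\theta)-\inf_{\theta'\in\mathbb R^p}L_\xi(\theta').$$

## 3. Conditional variance regularization

### 3.1 Pooled and CoRe estimators

In the population, the pooled estimator minimizes $L_0$. CoRe adds a multiple of one of four penalties,
$$C_{f,\nu}(\theta)=E\big[\mathrm{Var}(\theta^\top X\mid G)^\nu\big],\qquad C_{\ell,\nu}(\theta)=E\big[\mathrm{Var}(\ell(Y\theta^\top X)\mid G)^\nu\big],\qquad \nu\in\{\tfrac12,1\}.$$
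Theorem 2 of HM concerns $C_{\ell,1/2}$, and their experiments mostly use $C_{f,1}$.

Put $\epsilon=\sqrt{\xi\zeta}$, $\Theta=\{\theta:|\theta|\le B+1\}$ and $\mathcal T=[1/T,T]$. Here $B$ and $\zeta$ are the constants in Assumption 1 below, and $T$ depends only on $B$. Write $u_i=Y\theta^\top X_i$ for the margin of the $i$th image of an object.

Let $\hat D_1$ be the average of $\ell(u_1)$ over all objects. Let $\hat C$ be the average of $\frac12\{\ell(u_1)-\ell(u_2)\}^2$ over objects with at least two images; it estimates $C_{\ell,1}$. Empty averages are zero. We define $\hat\theta^{\rm core}$ by minimizing

$$\hat D_1(\theta)+\frac{\epsilon t}{2\zeta}\,\hat C(\theta)+\frac{\epsilon}{2t}\qquad\text{over }(\theta,t)\in\Theta\times\mathcal T.\tag{1}$$

This is CoRe with a data-driven weight. When the optimal $t$ is interior, the objective equals $\hat D_1+(\xi\hat C)^{1/2}$.

### 3.2 A higher-order estimator

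For $j\ge1$, set
$$\phi_j(u)=\frac1{(j+1)!}\Big(-\frac d{du}\Big)^{j-1}\sigma(u)^{j+1},\qquad d_j=\frac{(u_{2j-1}-u_{2j})^2}{2\zeta}.$$
Define $D_1=\ell(u_1)$ and
$$D_{2j}=(\epsilon t)^j\,\phi_j(u_{2j})\,d_1\cdots d_j,\qquad D_{2j+1}=(\epsilon t)^j\,\{\phi_j(u_{2j+1})-\phi_j(u_{2j})\}\,d_1\cdots d_j.$$
The statistic $D_k$ uses $k$ images. Each even term adds a power of the conditional variance. The next odd term removes the bias caused by using $u_{2j}$ twice.

Let $\hat D_k$ be the average of $D_k$ over the $m_k$ objects for which it can be computed. We define $\hat\theta^{\rm high}$ by minimizing

$$\frac{\epsilon}{2t}+\sum_{k\ge1}\hat D_k(\theta,t)\qquad\text{over }(\theta,t)\in\Theta\times\mathcal T.\tag{2}$$

## 4. Limits of domain shift robustness

Fix $B\ge1000$. Throughout, $c$, $C$ and $\zeta_0$ are positive constants that depend only on $B$.

**Assumption 1.**

- **(A1)** $|X|\le B$ and $E(XX^\top)\succeq I/B$. The map $\psi_G$ is twice continuously differentiable on $\mathbb R^q$, and both derivatives have operator norm at most $B$.
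- **(A2)** $0\prec\Sigma_G\preceq\zeta I$ and $|S-\bar S|\le B\sqrt\zeta$.
- **(A3)** $L_0$ has a minimizer $\theta_0$ with $|\theta_0|\le B$ and $C_{f,1}(\theta_0)\ge\zeta/B$.
- **(A4)** $\xi>0$ and $\max\{\zeta,\xi\zeta\}\le\zeta_0$, where $\zeta_0$ is sufficiently small.

Condition (A3) says that the pooled classifier makes use of style. Condition (A4) allows $\xi>1$, so shifts may exceed the natural variation of an object.

For given $B,\xi,\zeta$ and group sizes, let
$$\mathcal R_{\rm gen}=\inf_{\hat\theta}\ \sup\ E\,\mathcal E(\hat\theta),$$
where the supremum is over all models that satisfy Assumption 1. Let $\mathcal R_{\rm lin}$ be the same quantity for the partially linear models among them. The lower bounds in Theorems 1–3 use only $p=2$ and $q=1$.

### 4.1 Linear style effects

Define $w_1=1$ and $w_k=\xi^{\lfloor k/2\rfloor}\zeta^{\lceil k/2\rceil}$ for $k\ge2$.

**Theorem 1 (The value of the $k$th image).** *Under Assumption 1, for all group sizes,*
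$$\sum_{k\ge1}\frac{c^k\,w_k}{1+m_k}\ \le\ \mathcal R_{\rm lin}\ \le\ \sum_{k\ge1}\frac{C^k\,w_k}{1+m_k}.$$
*The series $\sum_kC^kw_k$ converges, and $\hat\theta^{\rm high}$ attains the upper bound.*

The proof is in Appendix B. We note three consequences.

First, for fixed $\xi$ and $\zeta$, we have $\mathcal R_{\rm lin}\to0$ if and only if $m_k\to\infty$ for every $k$. Consistency from pairs therefore does not extend from infinite to finite shifts.

Second, let $\xi\le1$ and let all groups have a fixed size $K$. Even with infinitely many groups, the minimax excess loss is of order
$$\xi^{\lceil K/2\rceil}\,\zeta^{\lfloor K/2\rfloor+1}.$$
Successive images reduce it alternately by a factor $\zeta$ and a factor $\xi$, up to constants.

Third, for fixed $\xi$ and $\zeta$, the rate $1/m$ requires a group whose size is at least of order $\log m$. Few large groups are needed, however. It suffices that $m_k\ge\lfloor(2C)^kw_km\rfloor$ for all $k\ge2$, which can be arranged with $O(\xi\zeta m)$ additional images.

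### 4.2 Nonlinear style effects

**Theorem 2 (Two images attain the rate).** *Under Assumption 1, for all group sizes,*
$$c\,r\le\mathcal R_{\rm gen}\le C\,r,\qquad\text{where}\quad r=\frac1{m_1}+\frac{\xi\zeta}{1+m_2}+\xi\zeta^2+\xi^2\zeta^2.$$
*The estimator $\hat\theta^{\rm core}$ attains the upper bound.*

The proof is in Appendix C. The last two terms remain even if the entire image distribution of each object is revealed. The reason is that a nonlinear change of style coordinates preserves the images but changes the admissible shifts.

### 4.3 The choice of penalty

**Theorem 3.** *Under Assumption 1, the population pooled estimator satisfies $\mathcal E(\theta_0)\le C\xi\zeta$. For all $\xi,\zeta$ as in (A4), there is a partially linear model satisfying Assumption 1 with the following property. For each $\mathrm{pen}\in\{C_{f,1},C_{f,1/2},C_{\ell,1/2}\}$ and each $\lambda\ge0$, every minimizer $\theta$ of $L_0+\lambda\,\mathrm{pen}$ has $\mathcal E(\theta)\ge c\,\xi\zeta$.*

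The proof is in Appendix D. There is no conflict with the statement of Theorem 2 of HM. Under Assumption 1, their term $\sqrt\xi\,C_{\ell,1/2}$ is $O(\sqrt{\xi\zeta})$ on $\Theta$. It is thus absorbed by their remainder $O(\max\{\xi,\zeta\})$, and the expansion cannot distinguish that penalty from zero.

### 4.4 A strict hierarchy of group sizes

Under Assumption 1, small groups cause a small excess loss. Without it, they can remove almost all predictive power. Recall that $\theta=0$ has loss $\log2$.

**Theorem 4.** *Let $k\ge1$, $\xi,\zeta>0$ and $0<\delta<1/2$. There are two partially linear models $\mathcal M_\pm$ with $p=q=2$, $W=I$, positive style densities and $0\prec\Sigma_G\preceq\zeta I$ such that:*

1. *The label and $k$ images of an object have the same joint law in both models. With $k+1$ images, the laws differ.*
2. *In each model, some $\theta$ has worst-case loss at most $\delta$.*
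3. *Every $\theta$ satisfies $\frac12\{L^+_\xi(\theta)+L^-_\xi(\theta)\}\ge\log2-\delta$.*

The proof is in Appendix E. With any number of groups of size at most $k$, every estimator therefore has expected worst-case loss at least $\log2-\delta$ in one of the models. With a growing number of groups of size $k+1$, a test between the two models achieves loss at most $\delta$ with probability tending to one. In these models, rare and large style values carry the variance, so (A2) fails.

## 5. Further related work

Groups of bounded size identify only finitely many moments of a mixing distribution. This goes back to work on binomial mixtures (Teicher, 1963), and Vandermeulen and Scott (2019) give a general treatment. We borrow their device of mixing along a line segment of distributions. Lower bounds by moment matching are also classical (Lepski, Nemirovski and Spokoiny, 1999). What we add is the order of the effect that each hidden moment has on the robust classifier.

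The dual objective is a nested expectation, as in conditional stochastic optimization (Hu et al., 2020). He and Kasiviswanathan (2023) reduce the bias in such problems by extrapolation. Our telescoping sum, with fewer samples at higher levels, follows the principle of multilevel Monte Carlo (Giles, 2008).

## 6. Conclusion

Under Assumption 1, CoRe with the conditional variance of the loss is rate-optimal when style acts through an unknown smooth map. When style is known to act linearly, it can be improved to every order, and each order requires one more image of the same object.

These conclusions concern linear logistic classifiers and shifts measured against each object's own covariance. We have not tracked the dependence on dimension, which is absorbed in $B$, or the best base of the factor $e^{O(k)}$. The minimax rate for shifts of intermediate strength, with $\xi\zeta$ of order one, remains open.

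# Appendix

Assumption 1 is in force in Appendices A–D. Constants, including those in $O(\cdot)$, depend only on $B$ and may change from line to line. In particular, they do not depend on $k$. The threshold $\zeta_0$ is chosen last.

## A. Two lemmas on the worst-case loss

Put $A=(\Sigma_G/\zeta)^{1/2}$, so that $\|A\|\le1$. The admissible shifts are exactly $\Delta=\epsilon Av$ with $E|v|^2\le1$. On $\Theta\times\mathcal T$, define
$$J(\theta,t)=\frac\epsilon{2t}+E\max_{v\in\mathbb R^q}\Big\{h_\theta(S+\epsilon Av)-\frac{\epsilon}{2t}|v|^2\Big\},\qquad Q(\theta)=E\big|A\nabla_sh_\theta(\bar S)\big|^2.$$
Substituting any admissible $v$ shows that $L_\xi(\theta)\le J(\theta,t)$.

**Lemma 1.** *For a suitable $T=T(B)$, the following hold.*

*(a) The maximizer $v$ is unique and bounded by $C$. It satisfies*
$$v=tA\nabla_sh_\theta(S+\epsilon Av),\qquad \nabla_\theta J=E\,(\nabla_\theta h_\theta)(S+\epsilon Av),\qquad \partial_tJ=\frac{\epsilon}{2t^2}(E|v|^2-1).\tag{3}$$
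*Moreover, $\nabla_\theta J$ is $C$-Lipschitz in $\theta$.*

*(b) The gradient in $(\theta,t)$ satisfies*
$$\nabla J=\nabla\Big\{L_0+\frac\epsilon{2t}+\frac{\epsilon t}2Q\Big\}+O\big(\epsilon(\sqrt\zeta+\epsilon)\big).$$

*(c) $L_\xi$ has a minimizer $\theta^*$ with $|\theta^*-\theta_0|\le C\sqrt\epsilon$. For some $t^*\in\mathcal T$, we have $J(\theta^*,t^*)=L_\xi(\theta^*)$ and $\nabla J(\theta^*,t^*)=0$. Finally,*
$$\mathcal E(\theta)\le C|\theta-\theta^*|^2\ \text{ on }\Theta,\qquad \mathcal E(\theta)\ge c\min\{1,|\theta-\theta^*|^2\}\ \text{ on }\mathbb R^p.$$

*Proof.* Parts (a) and (b) hold for any fixed $T$, which we choose in (c).

(a) For $\theta\in\Theta$, the first two $s$-derivatives of $h_\theta$ are bounded on $\mathbb R^q$. For small $\epsilon$, the expression being maximized is therefore strongly concave. Its first-order condition is the first identity in (3), which gives $|v|\le C$.

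On $|s-\bar S|\le1$, the map $\psi_G$ is bounded. Hence so are all derivatives of $h_\theta(s)$ of order at most two in each of $\theta$ and $s$. The equation for $v$ is a contraction with constant $O(\epsilon)$, so $v$ is $C$-Lipschitz in $(\theta,t)$. The envelope theorem gives the remaining claims.

(b) By (3) and (A2), $v=tA\nabla_sh_\theta(\bar S)+O(\sqrt\zeta+\epsilon)$. Thus $E|v|^2=t^2Q+O(\sqrt\zeta+\epsilon)$, which proves the claim for $\partial_tJ$. For $\nabla_\theta J$, a Taylor expansion gives
$$(\nabla_\theta h_\theta)(S+\epsilon Av)-(\nabla_\theta h_\theta)(S)=\epsilon t\,\{\nabla_\theta\nabla_sh_\theta(\bar S)\}A^2\nabla_sh_\theta(\bar S)+O\big(\epsilon(\sqrt\zeta+\epsilon)\big).$$
The leading term has expectation $\frac{\epsilon t}2\nabla Q$.

(c) On $\Theta$, the function $L_0$ is $c$-strongly convex and $0\le L_\xi-L_0\le C\epsilon$. Hence $L_\xi>L_\xi(\theta_0)$ on a sphere of radius $C\sqrt\epsilon$ around $\theta_0$. By convexity, a global minimizer $\theta^*$ lies inside this sphere.

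Linearizing $\psi_G$ gives
$$|A\,D\psi_G(\bar S)^\top\theta|^2=\mathrm{Var}(\theta^\top X\mid G)/\zeta+O(\sqrt\zeta).$$
Margins are bounded, so (A3) implies $c_0\le Q(\theta^*)\le1/c_0$, where $c_0>0$ does not depend on $T$. Take $T^2=2/c_0$. By (b),
$$\frac2\epsilon\,\partial_tJ(\theta^*,t)=Q(\theta^*)-t^{-2}+O(\sqrt\zeta+\epsilon).$$
This is negative at $1/T$ and positive at $T$, so it vanishes at some $t^*$. The corresponding maximizer $v^*$ has $E|v^*|^2=1$ and is admissible. Consequently,
$$\underline L(\theta):=E\,h_\theta(S+\epsilon Av^*)\ \le\ L_\xi(\theta)\ \le\ J(\theta,t^*),$$
with equality throughout at $\theta^*$. Thus $\theta^*$ is an interior minimizer of $J(\cdot,t^*)$, and (3) gives $\nabla\underline L(\theta^*)=\nabla_\theta J(\theta^*,t^*)=0$.

The upper bound on $\mathcal E$ now follows from (a). The images in $\underline L$ differ from $X$ by $O(\epsilon)$, so $\underline L$ is $c$-strongly convex on $\Theta$. It is also a convex minorant of $L_\xi$ on $\mathbb R^p$, which gives the lower bound. ∎

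For $0<a\le1/2$, let
$$\Phi(u,a)=\max_y\{\ell(u-y)-y^2/(2a)\},$$
and put $\Phi(u,0)=\ell(u)$. The maximizer is $y=a\pi$, where $\pi=\pi(u,a)$ is the unique real solution of $\pi=\sigma(u-a\pi)$.

In a partially linear model, put $u=Y\theta^\top X$ and $V=\mathrm{Var}(\theta^\top X\mid G)/\zeta$. The smallest $|v|^2$ that lowers the margin by $y$ is $y^2/(\epsilon^2V)$. Therefore
$$J(\theta,t)=\frac\epsilon{2t}+E\,\Phi(u,\epsilon tV),\tag{4}$$
and the value of $\sigma$ at the shifted margin is $\pi(u,\epsilon tV)$. Both statements also hold when $V=0$.

**Lemma 2.** *Let $b_j(s)=\frac1{(j+1)!}\big(s(1-s)\frac d{ds}\big)^js^{j+1}$. Then*
$$\Phi(u,a)=\ell(u)+\sum_{j\ge1}a^j\phi_j(u),\qquad \pi(u,a)=\sum_{j\ge0}a^j\,b_j(\sigma(u)).$$
*The function $\phi_j$ and its first three derivatives are bounded by $j+2$ on $\mathbb R$. The lowest term of $b_j$ is $\frac{(j+1)^j}{(j+1)!}s^{j+1}$, and this coefficient is at least one. For complex $|s|\le3$, both $|b_j(s)|$ and $|b_j'(s)|$ are at most $C^{j+1}$.*

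*Proof.* We use Lagrange's inversion theorem (Whittaker and Watson, 1927, §7.32). Suppose that $f$ is holomorphic near the closed unit disc and bounded by one on it, and that $|a|<1$. Then $y=af(y)$ has a unique solution in the disc, and for integers $r\ge1$,
$$y^r=\sum_{n\ge r}\frac rn\,a^n\,[z^{n-r}]f(z)^n.$$
Here $[z^i]$ denotes the coefficient of $z^i$. Since $|\sigma|\le1$ on the strip $|\mathrm{Im}\,z|\le1$, we may take $f(z)=\sigma(u-z)$.

The case $r=1$ gives the series for $\pi$. The case $r=2$ gives
$$\partial_a\Phi=\frac{y^2}{2a^2}=\sum_{j\ge1}ja^{j-1}\phi_j(u),$$
which we integrate from $a=0$. Cauchy's estimate gives $|\phi_j^{(i)}|\le(j-1+i)!/(j+1)!\le j+2$ for $i\le3$.

Each application of $s(1-s)\frac d{ds}$ multiplies the lowest coefficient by $j+1$. On a polynomial of degree $d$, it raises the degree by one and multiplies the sum of absolute coefficients by at most $2d$. Thus $b_j$ has degree $2j+1$, and its absolute coefficients sum to at most $2^j(2j)!/\{j!(j+1)!\}\le8^j$. ∎

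## B. Proof of Theorem 1

### First part: the upper bound

**Lemma 3.** *Let $(\hat\theta,\hat t)$ minimize $\hat J=\hat D_1+\epsilon/(2t)+\hat H$ over $\Theta\times\mathcal T$. Suppose that $\|\nabla^2\hat H\|\le C\epsilon$ and $|\partial_t^2\hat H|\le C\epsilon^2$ on this set. Then*
$$E\,\mathcal E(\hat\theta)\le C\big\{1/m+E|\nabla\hat J(\theta^*,t^*)|^2\big\}.$$

*Proof.* The empirical second-moment matrix of the first images has mean squared Frobenius error at most $B^4/m$. It therefore dominates $I/(2B)$ outside an event of probability $C/m$. That event contributes at most $C/m$, since $\mathcal E\le C$ on $\Theta$.

On the complement, $\hat J$ is $c$-strongly convex in $\theta$ and $c\epsilon$-strongly convex in $t$. Write $g=|\nabla\hat J(\theta^*,t^*)|$. Optimality in each variable gives
$$c\,|\hat\theta-\theta^*|\le|\nabla_\theta\hat J(\theta^*,\hat t)|\le g+C\epsilon|\hat t-t^*|,$$
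$$c\,\epsilon|\hat t-t^*|\le|\partial_t\hat J(\hat\theta,t^*)|\le g+C\epsilon|\hat\theta-\theta^*|.$$
For small $\epsilon$, these imply $|\hat\theta-\theta^*|\le Cg$. Now apply Lemma 1(c). ∎

Two images of one object differ by at most $C\sqrt\zeta$. Hence each $d_i$ has $C^2(\Theta)$ norm at most $C$. By Lemma 2, the difference $\phi_j(u_{2j+1})-\phi_j(u_{2j})$ has $C^2(\Theta)$ norm at most $C^j\sqrt\zeta$. Since $\sqrt{w_{2j}}=\epsilon^j$ and $\sqrt{w_{2j+1}}=\epsilon^j\sqrt\zeta$ for $j\ge1$, we obtain
$$\|D_k\|_{C^2(\Theta\times\mathcal T)}\le C^k\sqrt{w_k}.\tag{5}$$
These bounds are summable for small $\zeta_0$. The terms $D_2$ and $D_3$ are linear in $t$, so Lemma 3 applies to the objective (2).

Given $G$, the variables $d_1,\dots,d_j,u_{2j+1}$ are independent and $E(d_i\mid G)=V$. Therefore
$$E(D_{2j}+D_{2j+1})=E\{(\epsilon tV)^j\phi_j(u)\}.$$
By (4) and Lemma 2, $J=\epsilon/(2t)+\sum_kED_k$. The bound (5) permits termwise differentiation. As $\nabla J(\theta^*,t^*)=0$,
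$$\nabla\hat J(\theta^*,t^*)=\sum_k\nabla(\hat D_k-ED_k)(\theta^*,t^*).$$
The $k$th summand has $L^2$ norm at most $C^k\{2w_k/(1+m_k)\}^{1/2}$, including when $m_k=0$. Minkowski's inequality and $(\sum_kx_k)^2\le\sum_k2^kx_k^2$ give the upper bound.

### Mirror models

The lower bounds in Theorems 1–3 use models of the form
$$YX=(Z,\chi),\qquad |Z-U|\le\sqrt\zeta,\qquad \mathrm{Var}(Z\mid G)\ge\zeta/12.$$
Here $Y$ is an independent uniform sign. The variables $U\sim\mathrm{Unif}[-4,5]$ and $\chi\in\{-1,1\}$ are independent attributes of the object, with $|E\chi|\le\eta_0$ for a small absolute constant $\eta_0\le1/4$. A scalar style acts on $Z$ alone. In the partially linear examples, $S=Y(Z-U)$ and $W=(1,0)^\top$.

The minimizer $\bar\theta$ of $\theta\mapsto E\ell(\theta U)$ solves $E\{U\tanh(\theta U/2)\}=1/2$. From $EU^2=7$ and $1-x^2/3\le\tanh(x)/x<1$, we get $\bar\theta\in(1/7,1/6)$.

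As $\eta_0,\zeta\to0$, the function $L_0$ converges locally uniformly to a strictly convex function with minimizer $(\bar\theta,0)$. Hence $\theta_0\to(\bar\theta,0)$. For small $\eta_0$ and $\zeta_0$, this gives $C_{f,1}(\theta_0)\ge\zeta/588$, so (A3) holds. The matrix $E(XX^\top)$ is close to $\mathrm{diag}(7,1)$. The remaining parts of (A1) and (A2) will be immediate in each example.

The *reduced model*, which keeps only the first coordinate of $X$, also satisfies Assumption 1. Let $(\theta^\circ,t^\circ)$ be its pair from Lemma 1(c). For small $\zeta_0$, we have $\theta^\circ\in(1/7,1/6)$. Let $\tilde\pi$ be the value of $\sigma$ at the corresponding shifted margin, and put
$$\gamma=E(\chi\tilde\pi).$$
Call the full model $\mathcal M_+$. Its mirror $\mathcal M_-$ is obtained by negating the second coordinate of every image.

**Lemma 4.** *Suppose that the laws of the data under $\mathcal M_\pm$ have total variation distance at most $1/2$. Then every estimator has expected excess loss at least $c\gamma^2$ in one of the two models.*

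*Proof.* We have $L^-_\xi(\theta_1,\theta_2)=L^+_\xi(\theta_1,-\theta_2)$. By convexity, every $\theta$ satisfies
$$L^+_\xi(\theta)+L^-_\xi(\theta)\ge2L^+_\xi(\theta_1,0)\ge2L^+_\xi(\theta^\circ,0).$$
At $((\theta^\circ,0),t^\circ)$, the function $J$ of $\mathcal M_+$ equals $L^+_\xi(\theta^\circ,0)$. By (3), its derivative in $\theta_2$ is $-\gamma$. Lemma 1(a) then gives, for $|\tau|\le1$,
$$L^+_\xi(\theta^\circ,\tau)\le L^+_\xi(\theta^\circ,0)-\gamma\tau+C\tau^2.$$
Take $\tau$ to be a small multiple of $\gamma$. Since both models have the same optimal loss, we obtain $\mathcal E_+(\theta)+\mathcal E_-(\theta)\ge c\gamma^2$ for all $\theta$. Following Le Cam's two-point method, integrate this against the minimum of the two data laws, which has mass at least $1/2$. ∎

### Second part: the lower bound

It suffices to prove $\mathcal R_{\rm lin}\ge c^kw_k/(1+m_k)$ for each $k$, and then average with weights $2^{-k}$. If $k\ge3$ is odd and $\xi>1$, then $w_k\le w_{k+1}$ and $m_k\ge m_{k+1}$, so the claim follows from that for $k+1$. For odd $k\ge3$, we may thus assume $\xi\le1$.

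**Construction.** Give each object a hidden attribute $\omega\sim\mathrm{Unif}[-1,1]$, independent of $U$. Given the object, let $N$ have density $(2+\omega z)/4$ on $[-1,1]$, and set $Z=U+\sqrt\zeta N$. The conditional variance of $N$ is
$$\rho(\omega)=\frac13-\frac{\omega^2}{36}.$$
This fixes the reduced model and $(\theta^\circ,t^\circ)$ before we specify $\chi$. Put $\alpha=\theta^\circ\sqrt\zeta$ and $\beta=\epsilon t^\circ(\theta^\circ)^2$, which are of exact orders $\sqrt\zeta$ and $\epsilon$. Then
$$\tilde\pi=\pi\big(\theta^\circ U+\alpha N,\ \beta\rho(\omega)\big).$$

Let $\eta=\eta_0/\sqrt{1+m_k}$. For $k=1$, let $\chi$ be independent of everything else, with mean $\eta$. For $k\ge2$, let
$$E(\chi\mid U,\omega)=\eta\,f(U)\,P_k(\omega).$$
Here $P_k$ is the Legendre polynomial with $P_k(1)=1$, so $|P_k|\le1$ on $[-1,1]$. The function $f$, with $|f|\le1$, is chosen below. Since $EP_k(\omega)=0$, the sign $\chi$ is independent of $U$.

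**The models are hard to distinguish.** The conditional density of $n$ copies of $N$ is a polynomial of degree at most $n$ in $\omega$. For $n<k$, it is orthogonal to $P_k$. Objects with fewer than $k$ images therefore have the same law under $\mathcal M_+$ and $\mathcal M_-$.

Each of the other $m_k$ objects contributes Kullback–Leibler divergence at most $\eta\log\frac{1+\eta}{1-\eta}\le3\eta^2$, even if $(U,\omega)$ is revealed. The total is at most $3/16$. By Pinsker's inequality, Lemma 4 applies.

It remains to show $\gamma\ge\eta c^k\sqrt{w_k}$. For $k=1$, this holds because $\tilde\pi\ge c$. Let $k\ge2$ from now on, and put $r=\lfloor k/2\rfloor$.

**An analytic expression for $\gamma$.** If $s=\sigma(u)$, then $\sigma(u+\alpha N)$ equals
$$s_N=\frac{s}{s+(1-s)e^{\alpha N}}.$$
By Lemma 2, $\gamma=\eta\,E\{f(U)F(\sigma(\theta^\circ U))\}$, where
$$F(s)=\sum_{j\ge0}\beta^j\,E\big\{P_k(\omega)\,\rho(\omega)^j\,b_j(s_N)\big\}.\tag{6}$$
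Choose $f(U)=\mathrm{sign}\,F(\sigma(\theta^\circ U))$. On $I=[2/5,1/2]$, the variable $\sigma(\theta^\circ U)$ has density $\{9\theta^\circ s(1-s)\}^{-1}\ge1$. Hence
$$\gamma\ge\eta\int_I|F(s)|\,ds.\tag{7}$$

**An upper bound on a complex disc.** For complex $s$ in a neighbourhood of the disc $|s|\le2$, we have $|s_N-s|\le C\alpha$ and $|s_N|\le3$. By Lemma 2, the series (6) converges uniformly there, so $F$ is holomorphic.

The conditional mean of $b_j(s_N)$ is affine in $\omega$. By orthogonality, all terms with $2j+1<k$ vanish, and the series starts at $j=r$. If $k=2r$, this gives $|F|\le C^k\epsilon^r$.

If $k=2r+1$, the term $j=r$ would vanish with $s$ in place of $s_N$, because $\rho^r$ has degree $2r<k$. The bound on $b_r'$ then gives $|F|\le C^k\epsilon^r(\sqrt\zeta+\epsilon)$. Here $\epsilon\le\sqrt\zeta$, as $\xi\le1$. In both cases,
$$|F(s)|\le C^k\sqrt{w_k}\qquad\text{for }|s|\le2.\tag{8}$$

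**One coefficient that cannot cancel.** We have $s_N=se^{-\alpha N}+O(s^2)$, and $b_j$ starts with the power $j+1$. Thus $F$ is divisible by $s^{r+1}$, and only the term $j=r$ contributes to that power. With $\lambda=(r+1)\alpha$,
$$[s^{r+1}]F=\beta^r\,\frac{(r+1)^r}{(r+1)!}\;E\big\{P_k(\omega)\,\rho(\omega)^r\,e^{-\lambda N}\big\}.$$
Now $E(e^{-\lambda N}\mid\omega)=e_0-\omega e_1$, where
$$e_0=\frac{\sinh\lambda}{\lambda}\ge1,\qquad e_1=\frac14\int_{-1}^1z\sinh(\lambda z)\,dz\ge\frac\lambda6.$$
By parity, only $e_0$ contributes when $k=2r$, and only $e_1$ when $k=2r+1$. In either case, the polynomial multiplying $P_k$ has degree exactly $k$. The leading coefficient of $\rho^r$ is $(-1/36)^r$, and
$$E\{\omega^kP_k(\omega)\}=\prod_{i=1}^k\frac i{2i+1}\ge3^{-k}.$$
It follows that
$$\big|[s^{r+1}]F\big|\ge c^k\sqrt{w_k}.\tag{9}$$

**From the coefficient to the interval.** Let $H(s)=F(s)/(s^{r+1}\sqrt{w_k})$. By (8) and the maximum principle, $|H|\le C^k$ on $|s|\le2$. By (9), $|H(0)|\ge c^k$.

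Apply the two-constants theorem (Ransford, 1995, §4.3) to the domain $\{|s|<2\}\setminus I$. For a function holomorphic near the closed disc, it states that
$$|H(0)|\le\big(\max_I|H|\big)^{\vartheta}\big(\max_{|s|=2}|H|\big)^{1-\vartheta}.$$
Here $\vartheta\in(0,1)$ is the harmonic measure of $I$ seen from $0$, an absolute constant. Hence $\max_I|H|\ge c^k$, with a new $c$.

Cauchy's estimate gives $|H'|\le C^k$ on $I$. So $|H|$ is at least half its maximum on a subinterval of length at least $c^k$. Since $s\ge2/5$ on $I$, we conclude that $\int_I|F|\ge c^k\sqrt{w_k}$. Together with (7) and Lemma 4, this completes the proof. ∎

## C. Proof of Theorem 2

**First part: the upper bound.** The function $\zeta^{-1/2}\{\ell(u_1)-\ell(u_2)\}$ has bounded $C^2(\Theta)$ norm. By Taylor expansion, it equals
$$\zeta^{-1/2}\,\nabla_sh_\theta(\bar S)^\top(S_1-S_2)+O(\sqrt\zeta)\qquad\text{in }C^1(\Theta).$$
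Thus each summand $\frac{\epsilon t}{4\zeta}\{\ell(u_1)-\ell(u_2)\}^2$ of the penalty in (1) has $C^2$ norm $O(\epsilon)$ and is linear in $t$. Its expectation is $\frac{\epsilon t}2Q+O(\epsilon\sqrt\zeta)$ in $C^1$. By Lemma 1(b) and (c), the objective $\hat J$ in (1) satisfies
$$E|\nabla\hat J(\theta^*,t^*)|^2\le C\Big\{\frac1m+\frac{\epsilon^2}{1+m_2}+\epsilon^2(\zeta+\epsilon^2)\Big\}.$$
Lemma 3, which does not use partial linearity, gives the upper bound.

**Second part: the lower bound.** The first two terms follow from Theorem 1, since $\mathcal R_{\rm gen}\ge\mathcal R_{\rm lin}$. For the others, we construct mirror models with identical data laws.

Let $\chi$ be a uniform sign. Independently of the object, let $N$ have density $\{1+P_3(z)\}/2$ on $[-1,1]$. Then $EN=0$, $EN^2=1/3$ and $\kappa:=EN^3=2/35$. All objects have $Z=U+\sqrt\zeta N$, but they use different style coordinates. Let $g(s)=s+(1-\cos s)/2$.

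- If $\chi=1$, then $Z=U+S$ with $S=\sqrt\zeta N$.
- If $\chi=-1$, then $Z=U+g(S)$ with $S=g^{-1}(\sqrt\zeta N)$.

We have $g'\in[1/2,3/2]$ and $|g''|\le1/2$. For $\chi=-1$, the style is $S=\sqrt\zeta N-\zeta N^2/4+O(\zeta^{3/2})$, and hence
$$A^2=\frac13-\frac\kappa2\sqrt\zeta+O(\zeta).$$
So (A1) and (A2) hold. The sign $\chi$ is independent of the label and of all copies of $Z$. The mirror models therefore have the same data law for all group sizes.

We now compute $\gamma$. Let $u=\theta^\circ(U+\sqrt\zeta N)$ and $\beta=\epsilon t^\circ(\theta^\circ)^2$. For $\chi=1$, we have $\tilde\pi=\pi(u,\beta/3)$. For $\chi=-1$, equation (3) gives the shift
$$\Delta=-\epsilon t^\circ\theta^\circ A^2\,g'(S+\Delta)\,\tilde\pi\ \in\ [-C\epsilon,-c\epsilon].$$
The shifted margin is then $u-a\tilde\pi$, where
$$\begin{aligned}a&=\beta A^2\,g'(S+\Delta)\,\frac{g(S+\Delta)-g(S)}{\Delta}\\&=\frac\beta3\Big\{1-\frac{3\kappa}2\sqrt\zeta+\sqrt\zeta N+\frac34\Delta+O(\zeta+\epsilon^2)\Big\}.\end{aligned}$$
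Thus $\tilde\pi=\pi(u,a)$ when $\chi=-1$. By Lemma 2,
$$\pi(u,\beta/3)-\pi(u,a)=(\beta/3-a)\big\{b_1(\sigma(\theta^\circ U))+O(\sqrt\zeta+\epsilon)\big\}.$$
Here $b_1(s)=s^2(1-s)$, so $b_1(\sigma(\theta^\circ U))\ge c$. On taking expectations, the term $\sqrt\zeta N$ drops out, because $N$ is centred and independent of $U$. Therefore
$$2\gamma=\frac\beta3\,E\Big[b_1(\sigma(\theta^\circ U))\Big(\frac{3\kappa}2\sqrt\zeta+\frac34|\Delta|\Big)\Big]+O\big(\epsilon(\zeta+\epsilon^2)\big)\ \ge\ c\,\epsilon(\sqrt\zeta+\epsilon).$$
Lemma 4 gives $\mathcal R_{\rm gen}\ge c(\xi\zeta^2+\xi^2\zeta^2)$. ∎

## D. Proof of Theorem 3

By Lemma 1(b) and (c),
$$\nabla L_0(\theta^*)=-\frac{\epsilon t^*}2\nabla Q(\theta^*)+O\big(\epsilon(\sqrt\zeta+\epsilon)\big).\tag{10}$$
Strong convexity of $L_0$ gives $|\theta_0-\theta^*|\le C\epsilon$, and hence $\mathcal E(\theta_0)\le C\xi\zeta$.

For the example, use the model form from Appendix B with a uniform sign $\chi$ and $Z=U+\sqrt\zeta\Lambda N$. Here $N\sim\mathrm{Unif}[-1,1]$ is independent of the object. The scale $\Lambda$ is an attribute of the object, and $(\chi,\Lambda)$ is independent of $U$. If $\chi=1$, let $\Lambda=3/4$. If $\chi=-1$, let $\Lambda$ be uniform on $\{1/2,1\}$. Then
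$$E(\chi\Lambda)=0,\qquad E(\chi\Lambda^2)=-1/32.$$

Below, $o(1)$ denotes a quantity that tends to zero uniformly as $\zeta_0\to0$. We have $\theta^*=(\bar\theta,0)+o(1)$ and
$$Q(\theta)=\frac{\theta_1^2}3\,E\big\{\Lambda^2\sigma(\theta_1U+\theta_2\chi)^2\big\}.$$
Since $E(\chi\Lambda^2)\ne0$ and $(\sigma^2)'<0$, we get $\partial_2Q(\bar\theta,0)\ne0$. By (10), there is a constant $c_1>0$ such that every $\theta$ with $|\theta-\theta^*|\le c_1\epsilon$ satisfies
$$|\partial_2L_0(\theta)|\ge c\epsilon,\qquad|\partial_1L_0(\theta)|\le C\epsilon.\tag{11}$$

We claim that each of the three penalties is differentiable at these points, with
$$|\partial_2\mathrm{pen}|\le o(1)\,|\partial_1\mathrm{pen}|.\tag{12}$$
For $C_{f,1}$ and $C_{f,1/2}$, this is immediate, as they are multiples of $\theta_1^2$ and $|\theta_1|$.

For $C_{\ell,1/2}$, divide the conditional variance of the loss by $\zeta$. Near $(\bar\theta,0)$, the result converges in $C^1$, uniformly over objects, to $\frac13\theta_1^2\Lambda^2\sigma(\theta_1U+\theta_2\chi)^2$. This limit is bounded away from zero. Hence
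$$\zeta^{-1/2}C_{\ell,1/2}(\theta)\ \to\ \frac{\theta_1}{\sqrt3}\,E\{\Lambda\,\sigma(\theta_1U+\theta_2\chi)\}\qquad\text{in }C^1.$$
At $(\bar\theta,0)$, the derivative of the limit in $\theta_2$ is zero, because $E(\chi\Lambda)=0$. With $u=\bar\theta U<1$, its derivative in $\theta_1$ is
$$\frac{E\Lambda}{\sqrt3}\,E\big[\sigma(u)\{1-u(1-\sigma(u))\}\big]>0.$$
This proves (12).

If such a $\theta$ minimized $L_0+\lambda\,\mathrm{pen}$, then $\nabla L_0=-\lambda\nabla\mathrm{pen}$. By (12), this contradicts (11) for small $\zeta_0$. Every minimizer is therefore at distance more than $c_1\epsilon$ from $\theta^*$, and Lemma 1(c) completes the proof. ∎

## E. Proof of Theorem 4

Multiplying all images and styles by a constant, and dividing $\theta$ by it, leaves $L_\xi$ unchanged. We can therefore enforce $\Sigma_G\preceq\zeta I$ by rescaling at the end.

**Two laws for the variance.** Put $\eta=\delta/2$, and define $x_1$ by $\sqrt{\xi x_1\eta}=4/\delta$. For large $K$, let $x_0=0$ and $x_i=x_1K^{i-1}$ for $1\le i\le k+1$. The divided-difference weights
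$$a_i=\prod_{l\ne i}(x_i-x_l)^{-1}$$
alternate in sign. They satisfy $\sum_ia_ix_i^j=0$ for $0\le j\le k$, and $\sum_ia_ix_i^{k+1}=1$.

Let $\mu_1$ be the probability law with masses proportional to $|a_i|$ at the points $x_i$ of odd index. Define $\mu_2$ in the same way for even indices. The two laws share their first $k$ moments and differ in the next. As $K\to\infty$, for $i\ge1$,
$$|a_i/a_0|=\prod_{l\ge1,\ l\ne i}|K^{i-l}-1|^{-1}\ \sim\ K^{-i(i-1)/2}.$$
Consequently,
$$\int_{x>x_1}x\,d\mu_1\to0,\qquad K\mu_2(\{x_2\})\to1.\tag{13}$$

**The models.** For a small $v_0>0$, define the centred law
$$\Gamma_x=\Big(1-\frac x{x_{k+1}}\Big)\mathcal N(0,v_0)+\frac x{x_{k+1}}\,\mathcal N(0,v_0+x_{k+1}).$$
It is affine in $x$ and has variance $v_0+x$.

In $\mathcal M_+$, the label is an independent uniform sign and $YX=(b,b)+YS$. Given the object, the two coordinates of $YS$ are independent, with laws $\Gamma_{x^{(1)}}$ and $\Gamma_{x^{(2)}}$. There are two kinds of objects.

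- With probability $1-\eta$, we have $b=1$ and $x^{(1)}=x^{(2)}=0$.
- With probability $\eta$, we have $b=M\ge2$, and $x^{(1)}\sim\mu_1$ and $x^{(2)}\sim\mu_2$ are independent.

The model $\mathcal M_-$ exchanges the two coordinates. We choose $v_0$ small, then $M$ large, and then $K$ large.

**Claim 1.** The product law $\Gamma_x^{\otimes k}$ is a polynomial of degree $k$ in $x$, so its mixtures under $\mu_1$ and $\mu_2$ agree. For $k+1$ images, the mixtures differ by a nonzero multiple of $(\Gamma_{x_{k+1}}-\Gamma_0)^{\otimes(k+1)}$. Objects of the first kind have the same law in both models. The claim follows.

**Claim 2.** In $\mathcal M_+$, take $\theta=(\tau,0)$ with $\ell(\tau/2)=\delta/4$. For an admissible shift, let $D=|S_1|+|\Delta_1|$. The loss is at most
$$\delta/4+\tau(D-b/2)_+.$$
Put $s^2=v_0+x^{(1)}$ and $\kappa=1+\sqrt\xi$. Since $\Sigma_G$ is diagonal, Minkowski's inequality gives $E(D^2/s^2)\le\kappa^2$.

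Use Cauchy–Schwarz on the events $\{b=1\}$ and $\{x^{(1)}>x_1\}$. On the remaining event $\{x^{(1)}=x_1\}$, use $(D-M/2)_+\le D^2/(2M)$. This gives
$$E(D-b/2)_+\le\kappa\sqrt{v_0}+\frac{\kappa^2(v_0+x_1)}{2M}+\kappa\Big\{\int_{x>x_1}(v_0+x)\,d\mu_1\Big\}^{1/2}.$$
By (13), our choices of $v_0$, $M$ and $K$ can make each term at most $\delta/(4\tau)$. Thus $L^+_\xi(\tau,0)\le\delta$, and by symmetry $L^-_\xi(0,\tau)\le\delta$.

**Claim 3.** By convexity, the average of the two losses at $\theta$ is at least $L^+_\xi(\tau,\tau)$, where now $\tau=(\theta_1+\theta_2)/2$.

Suppose that $\tau\le\delta/2$. Use no shift, and apply Jensen's inequality to the objects with $b=1$. This gives
$$L^+_\xi(\tau,\tau)\ge(1-\eta)\,\ell(2\tau)\ge(1-\eta)(\log2-\delta/2)\ge\log2-\delta.$$

Suppose instead that $\tau>\delta/2$. The event $\{x^{(2)}=x_2\}$ has probability $\rho\sim\eta/K$. On this event, lower the second coordinate of $YS$ by $(\xi x_2/\rho)^{1/2}$. The cost is $\xi x_2/(v_0+x_2)\le\xi$. Since $\ell(u)\ge\max\{0,-u\}$,
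$$L^+_\xi(\tau,\tau)\ge\tau\big(\sqrt{\xi x_2\rho}-2M\rho\big).$$
The bracket does not depend on $\tau$, and it tends to $\sqrt{\xi x_1\eta}=4/\delta$ as $K\to\infty$. For large $K$, the loss is therefore at least $1>\log 2$ for every $\tau>\delta/2$. ∎
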